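\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\heta}{\hat\eta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Characterizing the implicit bias via path length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Ji and Telgarsky that, for
separable data and general losses, gradient descent converges in direction to a
point determined by the dual of the smoothed margin. The original proof analyzes
mirror descent on the dual variable. We instead bound the total decrease of the
objective from above and below in terms of the distance traveled, and read both
rates of the theorem off these two bounds. Smoothness is used once, to show that
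the ball centered at the new iterate and passing through the old one lies in the
old sublevel set. Every constant is recovered or improved, and neither monotone
step sizes nor the doubling condition on the loss is needed. For the exponential
loss, the same inequalities give the fast margin and bias rates in a few more
lines.
\end{abstract}

\section{Introduction}

When the data are linearly separable, many directions drive the training loss to
zero, and the optimization algorithm decides which one is returned.
\citet{soudry} showed that gradient descent returns the maximum margin direction
if the loss has an exponential tail. \citet{jt} treated a much wider class of
losses: their main theorem identifies the limiting direction through a dual
optimization problem, with rates for both the dual and the primal iterates.

Their proof passes through five lemmas and an intermediate convergence theorem.
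It views the dual iterates as mirror descent, and uses strong convexity of a
conjugate function, the three-point identity for Bregman distances, the proximal
form of the mirror step, and results on subdifferentials and relative interiors.
We show that none of these tools is required.
\begin{itemize}
\item The algorithm enters only through one fact: the objective's average slope
over a step lies between the gradient norms at the two ends of the step
(cf.\ Lemma~\ref{lem:path}).

\item Summing this fact along the trajectory proves the whole theorem
(cf.\ Theorem~\ref{thm:main}), under weaker hypotheses and with a smaller
constant. Beyond the defining inequalities of convexity and smoothness, we use
only the optimality condition for the least-norm point of a convex set.

\item For the exponential loss, the same sum gives the $O(\ln(n)/t)$ margin
rate, and the $O(\ln(n)/t)$ and $O(\ln(n)/\ln(t))$ bias rates
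(cf.\ Theorems~\ref{thm:margin} and~\ref{thm:fast}).
\end{itemize}

Here is the idea. Let $\gamma$ be the norm of the dual optimum, $g_t$ the current
gradient, and $L_t$ the length of the path so far. The objective has fallen by
at least $\|g_t\|L_t$. It also has an affine lower bound of slope $\gamma$, so it
has fallen by at most $\gamma L_t+O(1)$. Since $\|g_t\|\ge\gamma$, both bounds
are nearly tight. Hence $\|g_t\|$ is close to $\gamma$, and the path runs almost
straight down the affine function. These are the two claims of the theorem.

Sections~\ref{sec:path} and~\ref{sec:bias} contain the entire proof. They do not
rely on the later sections or the appendices.

\subsection{Related work}

The closest work is \citep{jt}. The theorems below are theirs, up to the stated
improvements, and two steps of our proof of Theorem~\ref{thm:main} adapt theirs.
One is the dual feasibility of the gradient where the objective is negative,
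which they trace to \citep{jt20}; we condense their superadditivity argument. The
other is the passage from a bound on the objective to a bound on the angle, which
they trace to \citep{jt19}. Later work accelerates the dual method \citep{jst} or
derives margin rates from regret bounds in a bilinear game \citep{wang}.

\citet{hs} study gradient descent on general convex functions that are unbounded
below, and prove convergence of the gradient and of the direction, without rates.
Their argument for gradient flow already compares the decrease of the objective
with the length of the path, and concludes by compactness.
\citet[Section 3]{sakabe} obtains rates in this generality, by the shortest
earlier argument we know. There, the gradient rate holds for nonmonotone steps
and comes from a mirror descent energy function and cocoercivity. A rate for the
displacement follows, for a constant step, by summing the gradient rates. To
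obtain Theorem~\ref{thm:main} along that route, one would still have to handle
the dual constraint $\psi^*\le0$ and prove the angle bound with its constant and
for variable steps. Our proof needs no energy function or cocoercivity, and
obtains both rates together.

We do not claim the one-step inequality of Lemma~\ref{lem:path} as new. It
follows by the AM--GM inequality from a descent bound of \citet{jt}; see
\citet{tv} for refined descent bounds of this kind. Its summed form has an
analogue for the ball-proximal point method \citep{brox}. What we add is a direct
geometric proof, the observation that this weaker inequality can replace the
whole dual analysis, and a treatment of the dual constraint that does not refer
to the algorithm (cf.\ Lemma~\ref{lem:dual}).

\subsection{Preliminaries and assumptions}

We keep the setting of \citet{jt}. Norms without subscripts are Euclidean. Given
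examples $(x_i,y_i)\in\R^d\times\{\pm1\}$, $1\le i\le n$, with $\|x_i\|\le1$, let
$Z$ be the matrix with rows $z_i^\top$, where $z_i:=-y_ix_i$. For a loss $\ell$,
put
\[
\cR(w):=\frac1n\sum_{i}\ell(\ip{z_i}{w}),\qquad
\psi(\xi):=\ell^{-1}\Big(\sum_i\ell(\xi_i)\Big),\qquad
F(w):=\psi(Zw).
\]

\begin{assumption}\label{as:sep}
Some $u\in\R^d$ has $\ip{z_i}{u}<0$ for every $i$.
\end{assumption}

\begin{assumption}\label{as:loss}
The loss has the following properties.
\begin{enumerate}
\item $\ell$, $\ell'$ and $\ell''$ are positive, and $\ell(z)\to0$ as
$z\to-\infty$.
\item $z\ell'(z)/\ell(z)$ is nondecreasing on $(-\infty,0)$.
\item $\psi$ is convex, and
$\psi(\xi+h)\le\psi(\xi)+\ip{\nabla\psi(\xi)}{h}+\frac\beta2\|h\|_\infty^2$ for
all $\xi,h$.
\end{enumerate}
\end{assumption}

\citet{jt} also assume that $z\ell'(z)\to0$ as $z\to-\infty$, and that
$\ell'\circ\ell^{-1}$ satisfies a doubling condition. We use neither. Note that
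$\psi(\xi)\ge\max_i\xi_i$ and $\nabla\psi(\xi)_i=\ell'(\xi_i)/\ell'(\psi(\xi))$.
Since $\|Zv\|_\infty\le\|v\|$, the convex function $F$ is $\beta$-smooth in the
Euclidean norm.

Gradient descent is the iteration $w_{t+1}:=w_t-\eta_t\nabla\cR(w_t)$, with
$\eta_t>0$ and arbitrary $w_0$. By the chain rule, it is also gradient descent on
$F$:
\[
w_{t+1}=w_t-\heta_tg_t,\qquad
\heta_t:=\frac{\eta_t\,\ell'(F(w_t))}{n},\qquad
g_t:=\nabla F(w_t)=Z^\top q_t,
\]
where $q_t:=\nabla\psi(Zw_t)$. We write $H_t:=\sum_{j<t}\heta_j$.

The dual objective is $f(q):=\|Z^\top q\|^2/2$. Let
$\psi^*(q):=\sup_\xi\,(\ip{q}{\xi}-\psi(\xi))$. If $q=\nabla\psi(\xi)$, then by
convexity this supremum is attained at $\xi$. The Bregman distance that appears
in the theorem is therefore
\begin{equation}\label{eq:gap}
\begin{aligned}
D_{\psi^*}(q,q_t)&:=\psi^*(q)-\psi^*(q_t)-\ip{Zw_t}{q-q_t}\\
&\phantom{:}=F(w_t)+\psi^*(q)-\ip{Z^\top q}{w_t}\ \ge\ 0 .
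\end{aligned}
\end{equation}
It is the height of $F$ above an affine lower bound.

\section{A path length analysis}\label{sec:path}

This section contains everything we need about the algorithm. Let
$r_t:=\|w_{t+1}-w_t\|=\heta_t\|g_t\|$ be the length of step $t$, and let
$L_t:=\sum_{j<t}r_j$ be the length of the path.

\begin{lemma}\label{lem:path}
Under Assumption~\ref{as:loss}, if $\heta_t\le1/\beta$, then
\begin{equation}\label{eq:step}
r_t\|g_{t+1}\|\ \le\ F(w_t)-F(w_{t+1})\ \le\ r_t\|g_t\|.
\end{equation}
If all steps satisfy this condition, then $\|g_t\|$ is nonincreasing, and
\begin{equation}\label{eq:path}
\|g_t\|L_t\le F(w_0)-F(w_t),\qquad \|g_t\|H_t\le L_t .
\end{equation}
\end{lemma}

For comparison, the usual descent lemma with $\heta_t=1/\beta$ guarantees a
decrease of $r_t\|g_t\|/2$. Using the gradient at the end of the step removes the
factor $1/2$, and this is what lets the lower bound meet the upper bound in
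Section~\ref{sec:bias}.

\subsection{Proof of Lemma~\ref{lem:path}}

For every $w$, smoothness and completing the square give
\begin{equation}\label{eq:ball}
F(w)\le F(w_t)+\ip{g_t}{w-w_t}+\frac{\|w-w_t\|^2}{2\heta_t}
=F(w_t)+\frac{\|w-w_{t+1}\|^2-r_t^2}{2\heta_t}.
\end{equation}
So $F\le F(w_t)$ on the ball of radius $r_t$ around $w_{t+1}$. The tangent plane
at $w_{t+1}$ lies below $F$, and its maximum over this ball is
$F(w_{t+1})+r_t\|g_{t+1}\|$. This proves the left half of \eqref{eq:step}. The
right half says that the tangent plane at $w_t$ lies below $F$ at $w_{t+1}$.

Comparing the two ends of \eqref{eq:step} gives $\|g_{t+1}\|\le\|g_t\|$ (if
$r_t=0$, the iterate does not move). Thus for $j<t$ we have
$r_j\|g_t\|\le F(w_j)-F(w_{j+1})$ and $\heta_j\|g_t\|\le r_j$. Summing over $j$
gives \eqref{eq:path}.\qed

\section{Path length determines the implicit bias}\label{sec:bias}

We now state the main theorem of \citet[Section 3]{jt}, in slightly stronger
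form.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:sep} and~\ref{as:loss}, $f$ has a minimizer $\bar q$
over $\{q:\psi^*(q)\le0\}$, and $\bar g:=Z^\top\bar q$ is nonzero and independent
of the choice of minimizer. Set
\[
\gamma:=\|\bar g\|,\qquad \bar u:=-\frac{\bar g}{\gamma},\qquad
\delta_0:=\frac{\psi(Zw_0)+\gamma\|w_0\|}{\gamma^2}.
\]
Suppose $\heta_j\le1/\beta$ for all $j$. Then for every $t\ge1$,
\begin{equation}\label{eq:dualrate}
\|Z^\top q_t-Z^\top\bar q\|^2\le\frac{2D_{\psi^*}(\bar q,q_0)}{H_t},
\end{equation}
and if $\psi(Zw_t)\le0$ (and $w_t\ne0$, so that its direction is defined), then
\begin{equation}\label{eq:angle}
\Big\langle\frac{w_t}{\|w_t\|},\bar u\Big\rangle\ge1-\frac{\delta_0}{H_t}.
\end{equation}
If moreover $H_t\to\infty$, then $\psi(Zw_t)\to-\infty$ and
$w_t/\|w_t\|\to\bar u$.
\end{theorem}

The original statement requires $\heta_t$ to be nonincreasing, asserts
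\eqref{eq:dualrate} only when $\psi(Zw_t)\le0$, and has the larger constant
$\delta_0+\heta_0f(q_0)/\gamma^2$ in \eqref{eq:angle}.

\subsection{Proof of Theorem~\ref{thm:main}}

We begin with the dual optimum. This step does not involve gradient descent.

\begin{lemma}\label{lem:dual}
The vector $\bar g$ exists, is unique, and is nonzero. For every $w\in\R^d$,
\begin{equation}\label{eq:static}
\ip{\bar g}{w}\le F(w)\qquad\text{and}\qquad
\ip{\nabla F(w)}{\bar g}\ge\gamma^2 .
\end{equation}
In particular, $\|\nabla F(w)\|\ge\gamma$.
\end{lemma}

\begin{proof}
The feasible set is $Q:=\{q:\ip{q}{\xi}\le\psi(\xi)\text{ for all }\xi\}$. It is
closed, convex and bounded (take $\xi=\pm e_i$), and it contains each basis
vector $e_i$ because $\psi(\xi)\ge\xi_i$. So $Z^\top Q$ has a unique point
$\bar g$ of least norm, and this point satisfies
\begin{equation}\label{eq:opt}
\ip{Z^\top q}{\bar g}\ge\gamma^2\qquad\text{for all }q\in Q.
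\end{equation}
The first inequality in \eqref{eq:static} holds because $\bar q\in Q$. It forces
$\bar g\ne0$, since $F$ is negative at large multiples of the separator $u$.

For the second inequality, suppose first that $m:=F(w)<0$. Let $\xi:=Zw$ and
$q:=\nabla\psi(\xi)$. Since $\xi_i\le m<0$, the monotonicity of
$z\ell'(z)/\ell(z)$ gives
\[
\ip{q}{\xi}=\sum_i\frac{\xi_i\,\ell'(\xi_i)}{\ell'(m)}
\le\sum_i\frac{m\,\ell(\xi_i)}{\ell(m)}=m .
\]
Thus $\psi^*(q)=\ip{q}{\xi}-m\le0$, and \eqref{eq:opt} applies to
$\nabla F(w)=Z^\top q$.

Now let $w$ be arbitrary. Taking $q=e_i$ in \eqref{eq:opt} shows that
$\ip{z_i}{\bar g}>0$ for every $i$, so $F(w-s\bar g)<0$ for large $s>0$. By
convexity of $F$ along this ray,
$\ip{\nabla F(w)}{\bar g}\ge\ip{\nabla F(w-s\bar g)}{\bar g}\ge\gamma^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $D:=D_{\psi^*}(\bar q,q_0)$. Using \eqref{eq:path}, then \eqref{eq:gap} at
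times $0$ and $t$, and then $\|w_0-w_t\|\le L_t$, we get
\begin{equation}\label{eq:chain}
\|g_t\|L_t\ \le\ F(w_0)-F(w_t)\ \le\ D+\ip{\bar g}{w_0-w_t}\ \le\ D+\gamma L_t .
\end{equation}
Hence $(\|g_t\|-\gamma)L_t\le D$. Since $\ip{g_t}{\bar g}\ge\gamma^2$,
$\|g_t\|\ge\gamma$ and $\|g_t\|\le L_t/H_t$,
\[
\|g_t-\bar g\|^2\le\|g_t\|^2-\gamma^2\le2\|g_t\|\,(\|g_t\|-\gamma)
\le\frac{2D}{H_t},
\]
which is \eqref{eq:dualrate}.

For the angle, let $M:=\|w_0\|+L_t$, so that $M\ge\|w_t\|$ and $M\ge\gamma H_t$.
By \eqref{eq:static} and \eqref{eq:path},
\begin{equation}\label{eq:progress}
\gamma\ip{w_t}{\bar u}\ \ge\ -F(w_t)\ \ge\ \gamma L_t-F(w_0)
\ =\ \gamma M-\gamma^2\delta_0 .
\end{equation}
Also $\delta_0\ge0$, by \eqref{eq:static} at $w_0$. If $F(w_t)\le0$, then
$\ip{w_t}{\bar u}\ge0$, and so
\[
\frac{\ip{w_t}{\bar u}}{\|w_t\|}\ge\frac{\ip{w_t}{\bar u}}{M}
\ge1-\frac{\gamma\delta_0}{M}\ge1-\frac{\delta_0}{H_t},
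\]
which is \eqref{eq:angle}. Finally, if $H_t\to\infty$, then \eqref{eq:progress}
gives $F(w_t)\to-\infty$ and $\|w_t\|\to\infty$. So \eqref{eq:angle} holds for
all large $t$, and $w_t/\|w_t\|\to\bar u$.
\end{proof}

\section{Margin and bias rates for the exponential loss}\label{sec:exp}

The inequalities above also give the refined upper bounds of
\citet[Section 4]{jt} for $\ell(z)=e^z$. As they do, we take $w_0=0$. We do not
revisit their lower bound example or their warm start for the logistic loss.

Here $\psi(\xi)=\ln\sum_ie^{\xi_i}$, so $\beta=1$, $F(0)=\ln n$ and
$\heta_t=\eta_t\cR(w_t)$. The conjugate $\psi^*$ is the negative entropy, $Q$ is
the probability simplex, every $q_t$ lies in $Q$, and $D\le\ln n$. By
\eqref{eq:opt}, $\bar u$ has margin at least $\gamma$, while any unit vector $u$
has margin at most $\sum_i\bar q_i\ip{-z_i}{u}=\gamma\ip{\bar u}{u}$. So $\gamma$
is the maximum margin and $\bar u$ is its direction. Summing the second
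inequality of \eqref{eq:static} along the path gives
\begin{equation}\label{eq:norm}
\|w_t\|\ge\ip{w_t}{\bar u}\ge\gamma H_t .
\end{equation}

\subsection{The $O(\ln(n)/t)$ margin rate}

\begin{theorem}\label{thm:margin}
Under Assumption~\ref{as:sep}, if $\heta_j\le1$ for all $j$, then for $t\ge1$,
\[
\frac{\min_iy_i\ip{w_t}{x_i}}{\|w_t\|}\ge\frac{-\psi(Zw_t)}{\|w_t\|}
\ge\gamma-\frac{\ln n}{\gamma H_t}.
\]
\end{theorem}

\begin{proof}
The first inequality is $\psi(\xi)\ge\max_i\xi_i$. For the second,
\eqref{eq:progress} gives $-F(w_t)\ge\gamma\|w_t\|-\ln n$. Divide by $\|w_t\|$
and apply \eqref{eq:norm}.
\end{proof}

\subsection{The $\ln(n)/t$ and $\ln(n)/\ln(t)$ bias rates}

Let $\Pi$ be the orthogonal projection onto $\bar u^\perp$, and put
$v_t:=\Pi w_t$. Let $S:=\{i:\ip{-z_i}{\bar u}=\gamma\}$ index the support
vectors, and let $\gamma':=\min_{i\notin S}\ip{-z_i}{\bar u}-\gamma$, with
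$\gamma'=\infty$ if every index is in $S$. Finally, set
\[
G(v):=\ln\sum_{i\in S}\exp\ip{v}{\Pi z_i},\qquad
V:=\operatorname{span}\{\Pi z_i:i\in S\}.
\]

\begin{theorem}\label{thm:fast}
For Lebesgue-almost every $Z$ satisfying Assumption~\ref{as:sep}, $G$ has a
unique minimizer $\bar v$ on $V$. Whenever it does, and $\heta_t\le1$ is
nonincreasing, we have for all $t\ge1$
\[
\|v_t-\bar v\|\le\|\bar v\|+1+\frac{\ln n}{\gamma\gamma'}
\qquad\text{and}\qquad
\Big\|\frac{w_t}{\|w_t\|}-\bar u\Big\|\le\frac{\sqrt2\,\|v_t\|}{\gamma H_t}.
\]
The step size condition holds for $\heta_t\equiv1$, in which case $H_t=t$, and
for $\eta_t\equiv1$, in which case $H_t\ge\ln(t+1)$.
\end{theorem}

\begin{proof}
The first and last sentences are checked in Appendix~\ref{app:exp}. Following
\citet{jt}, we separate the support vectors from the other examples. Let
$\mu_t:=\sum_{i\notin S}q_{t,i}$. For $i\in S$, the weight $q_{t,i}$ is
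proportional to $\exp\ip{v_t}{\Pi z_i}$, so
\[
v_{t+1}=v_t-\heta_t(1-\mu_t)\nabla G(v_t)
-\heta_t\sum_{i\notin S}q_{t,i}\Pi z_i .
\]
The function $G$ is convex and $1$-smooth. It depends only on the component of
its argument in $V$, so $\bar v$ minimizes it globally. Therefore
\[
\ip{\nabla G(v)}{v-\bar v}\ge G(v)-G(\bar v)\ge G(v)-G(v-\nabla G(v))
\ge\tfrac12\|\nabla G(v)\|^2 .
\]
Expanding the square shows that $\|v-a\nabla G(v)-\bar v\|\le\|v-\bar v\|$ for
$0\le a\le1$. Consequently
\[
\|v_{t+1}-\bar v\|\le\|v_t-\bar v\|+\heta_t\mu_t .
\]
It remains to sum $\heta_t\mu_t$, which vanishes if $\gamma'=\infty$. Otherwise
$\|g_j\|\ge\ip{-g_j}{\bar u}\ge\gamma+\gamma'\mu_j$, and
$r_j\ge\gamma\heta_{j+1}$. By \eqref{eq:step} and \eqref{eq:chain},
\[
\gamma\gamma'\sum_{j<t}\heta_{j+1}\mu_{j+1}
\le\sum_{j<t}r_j(\|g_{j+1}\|-\gamma)
\le F(w_0)-F(w_t)-\gamma L_t\le\ln n .
\]
Since $v_0=0$ and $\heta_0\mu_0\le1$, the first bound follows. For the second,
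\eqref{eq:norm} shows that the angle $\theta$ between $w_t$ and $\bar u$ is
acute, and hence
\[
\Big\|\frac{w_t}{\|w_t\|}-\bar u\Big\|^2=2-2\cos\theta\le2\sin^2\theta
=\frac{2\|v_t\|^2}{\|w_t\|^2}\le\frac{2\|v_t\|^2}{\gamma^2H_t^2}.\qedhere
\]
\end{proof}

\section{Open problems}

Theorem~\ref{thm:main} bounds the directional error by $O(H_t^{-1/2})$, whereas
Theorem~\ref{thm:fast} gives $O(1/H_t)$ for the exponential loss on almost every
dataset. We do not know exactly which losses satisfying Assumption~\ref{as:loss}
admit the faster rate.

The ball in \eqref{eq:ball} comes from completing a Euclidean square. It would be
interesting to know for which other norms steepest descent admits a similar path
length argument.

\appendix

\section{Recovering the primal-dual inequalities}

Our proof bypasses the convergence theorem of \citet[Section 2]{jt}. That theorem
is of independent interest, and it too follows from \eqref{eq:ball}, evaluated at
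a different point.

\begin{theorem}
Under Assumption~\ref{as:loss}, suppose $\heta_j\le1/\beta$ for all $j$, and let
$\psi^*(q)<\infty$. Then $f(q_t)$ is nonincreasing, and
\begin{align}
\heta_t\big(f(q_t)+f(q_{t+1})\big)&\le F(w_t)-F(w_{t+1}),\label{eq:a1}\\
\heta_t\big(f(q_{t+1})-f(q)\big)&\le
D_{\psi^*}(q,q_t)-D_{\psi^*}(q,q_{t+1}),\label{eq:a2}\\
H_t\big(f(q_t)-f(q)\big)&\le
D_{\psi^*}(q,q_0)-D_{\psi^*}(q,q_t)\le D_{\psi^*}(q,q_0).\label{eq:a3}
\end{align}
If $\heta_t$ is nonincreasing, then also
$F(w_0)-F(w_t)\ge\sum_{j<t}\heta_j\|g_j\|^2-\frac{\heta_0}{2}\|g_0\|^2$.
\end{theorem}

\begin{proof}
Since $f(q_t)=\|g_t\|^2/2$, monotonicity is part of Lemma~\ref{lem:path}. At
$w=w_{t+1}+\heta_tg_{t+1}$, convexity and \eqref{eq:ball} give
\[
F(w_{t+1})+\heta_t\|g_{t+1}\|^2\le F(w)
\le F(w_t)+\frac{\heta_t}{2}\big(\|g_{t+1}\|^2-\|g_t\|^2\big),
\]
which is \eqref{eq:a1}. By \eqref{eq:gap}, the right side of \eqref{eq:a2} equals
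$F(w_t)-F(w_{t+1})-\heta_t\ip{Z^\top q}{g_t}$. So \eqref{eq:a2} follows from
\eqref{eq:a1} and $\ip{Z^\top q}{g_t}\le f(q)+f(q_t)$. Summing \eqref{eq:a2} and
using monotonicity gives \eqref{eq:a3}. For the last claim, sum \eqref{eq:a1},
using $\heta_jf(q_{j+1})\ge\heta_{j+1}f(q_{j+1})$, and discard the final term
$\heta_tf(q_t)\ge0$.
\end{proof}

\section{Omitted proofs from Section~\ref{sec:exp}}\label{app:exp}

\begin{proof}[Proof that $\bar v$ exists and is unique]
Since $\sum_i\bar q_i\ip{-z_i}{\bar u}=\gamma$, the weights $\bar q_i$ vanish
outside $S$. For almost every $Z$ they are positive on $S$. This is due to
\citet[Lemma 12]{soudry}, and can be seen as follows. Suppose $i\in S$ and
$\bar q_i=0$. Then $\bar g$ equals the least-norm point $h$ of the convex hull of
$(z_k)_{k\ne i}$, so $h\ne0$ and $z_i$ lies on the hyperplane
$\{z:\ip{z}{h}=\|h\|^2\}$. As $h$ is a continuous function of the other examples
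alone, Fubini's theorem shows that such $Z$ lie in a null set.

Outside these null sets, $\sum_{i\in S}\bar q_i\Pi z_i=\Pi\bar g=0$ with all
weights positive. For nonzero $v\in V$, the numbers $\ip{v}{\Pi z_i}$, $i\in S$,
are not all zero and have weighted mean zero, so their maximum is positive. By
compactness of the unit sphere, $e^G$ is coercive on $V$. It is also strictly
convex there, because the vectors $\Pi z_i$ span $V$. Hence $G$ has exactly one
minimizer on $V$.
\end{proof}

\begin{proof}[Proof of the claims for $\eta_t\equiv1$]
Here $\heta_t=\cR(w_t)=e^{F(w_t)-F(0)}$, so $\heta_0=1$, and induction with
\eqref{eq:step} shows that $\heta_t$ is nonincreasing. Since $\|g_j\|\le1$, the
right half of \eqref{eq:step} gives $F(0)-F(w_t)\le H_t$, that is,
$\heta_t\ge e^{-H_t}$. Therefore
$e^{H_{t+1}}\ge e^{H_t}(1+\heta_t)\ge e^{H_t}+1$, and $H_t\ge\ln(t+1)$.
\end{proof}

\end{document}
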